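# Critical Condition Numbers for the Kiefer–Wolfowitz Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how badly conditioned a V-shaped minimum can be before the Kiefer–Wolfowitz algorithm fails to find it. The condition number is the ratio of the Lipschitz constant to the sharpness constant. For convex objectives on $\mathbb R^d$, the critical value is $5\sqrt2$ when $d=2$ and $d/(d-2)$ when $d\ge3$. Below this value, the iterates concentrate exponentially near the optimum, with no smoothness assumption. Above it, there are objectives on which the algorithm, run with standard gains, moves uphill to a corner of the constraint set. Without convexity, the critical value is $\sqrt{d/(d-2)}$ for $d\ge3$. For simultaneous perturbation, we find the exact dimension-free critical value for every bounded symmetric perturbation law. For Bernoulli perturbations it is $\sqrt2$.

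## 1 Introduction

Law, Walton and Yang (2022) prove exponential concentration for stochastic approximation on sharp objectives. One of their applications is the Kiefer–Wolfowitz (KW) algorithm, which estimates each partial derivative by a central difference. Their theorem assumes that these differences are uniformly close to the gradient. This can hold when the optimum lies on the boundary, but it cannot hold at an isolated sharp minimum in the interior (Remark 1). Yet their first experiment runs KW successfully on just such a minimum, the cone $\|x-x^\star\|$.

How far can an objective depart from a round cone before KW stops working? The natural measure is the condition number $L/\kappa$, where $L$ is the Lipschitz constant and $\kappa$ is the sharpness constant. For stochastic gradient descent, this ratio affects only the speed of convergence. We show that for finite differences it has a critical value, and we compute that value.

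| Algorithm | Objectives | Critical value of $L/\kappa$ |
|---|---|---|
| KW, $d=2$ | convex | $5\sqrt2$ |
| KW, $d\ge3$ | convex | $d/(d-2)$ |
| KW, $d\ge3$ | gradient condition only | $\sqrt{d/(d-2)}$ |
| Bernoulli simultaneous perturbation, uniformly in $d$ | convex | $\sqrt2$ |
| General simultaneous perturbation, uniformly in $d$ | convex | $\sqrt{1+1/\sigma^2}$, with $\sigma$ given by (4) |

The following paragraphs place these results in context.

*Finite Differences on Smooth Objectives.* The classical theory begins with Kiefer and Wolfowitz (1952), Blum (1954) and Fabian (1967). Spall (1992) introduced simultaneous perturbation (SPSA), which needs only two evaluations per step. In several dimensions, these analyses control the bias by a Taylor expansion; see the survey of Larson, Menickelly and Wild (2019). Rásonyi and Tikosi (2020) allow discontinuous sample losses whose mean is smooth. In our setting, the bias can be as large as the gradient at every difference width.

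*Nonsmooth Objectives.* Gaussian or spherical perturbations give unbiased gradients of a smoothed objective, and so handle general Lipschitz convex functions (Flaxman, Kalai and McMahan 2005; Nesterov and Spokoiny 2017). The estimators studied here have no such interpretation. He, Fu and Marcus (2003) study SPSA for nondifferentiable convex functions. Our examples show that convexity and the usual conditions on the gains do not by themselves ensure convergence.

The closest geometric result we know is due to Khan and Yuan (2020). They show that, at a fixed point, the limit of central differences is a subgradient in two dimensions, but need not be one in three. Iterates can track a kink at a distance comparable to the difference width, so a pointwise limit does not decide convergence. To our knowledge, no critical condition number was previously known for these algorithms on sharp objectives.

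*Methods.* Our probabilistic step is the exponential drift argument of Hajek (1982), with the treatment of decreasing steps from Law, Walton and Yang. The main work is geometric. We bound finite differences by coupling forward and backward evaluation points. This is the easy direction of the barycentric transport duality of Gozlan, Roberto, Samson and Tetali (2017). A coupling that attains the sharp constant turns out to be the survey sampling design of Brewer (1963) and Durbin (1967). For simultaneous perturbation, we use the zero-bias transform of Goldstein and Reinert (1997).

### 1.1 Organization

Section 2 fixes the setting, and Section 3 states the three theorems. Section 4 proves them, except for one coupling inequality, which is proved in the Appendix. Section 5 works through examples.

## 2 Problem setting and initial assumptions

*Basic Notation.* We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors and $\mathbf 1$ for the vector of ones. The smallest and largest coordinates of $x$ are $\min x$ and $\max x$. We also put $\underline x_i=\min_{j\ne i}x_j$ and $\overline x_i=\max_{j\ne i}x_j$.

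*Optimization Notation.* We minimize $l:\mathbb R^d\to\mathbb R$ over a compact box $\mathcal X$, that is, a product of intervals. The box contains the minimizer $x^\star$. Our standing assumption is the gradient condition (D1) of Law, Walton and Yang, imposed on $\mathbb R^d$.

**Assumption 1 (Gradient Condition).** The function $l$ is $L$-Lipschitz, and there is a $\kappa>0$ such that, for almost every $x$,
$$\nabla l(x)^\top(x-x^\star)\ge\kappa\|x-x^\star\|. \tag{1}$$

For convex $l$, condition (1) is equivalent to sharpness, $l(x)-l(x^\star)\ge\kappa\|x-x^\star\|$, and it then holds for every subgradient. One direction follows by integrating along rays, and the other from the subgradient inequality.

*Stochastic Iterations.* Time starts at an integer $u\ge1$, and
$$x_{t+1}=\Pi_{\mathcal X}(x_t-\alpha_tc_t),\qquad \alpha_t=\frac a{t^\gamma},\qquad \nu_t=\frac b{t^\beta}.$$
Here $\Pi_{\mathcal X}$ is Euclidean projection, $a,b>0$, $0<\gamma\le1$ and $0\le\beta<\gamma/2$. A large $u$ means small initial steps. We write
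$$h_t=\alpha_t/\nu_t^2,\qquad A_{s,t}=\sum_{k=s}^{t-1}\alpha_k.$$

The KW estimate has coordinates
$$c_{t,i}=\frac{l(x_t+\nu_te_i)-l(x_t-\nu_te_i)+w_{t,i}}{2\nu_t}. \tag{2}$$
The simultaneous perturbation estimate is
$$c_t=\frac{l(x_t+\nu_t\mathbf U_t)-l(x_t-\nu_t\mathbf U_t)+w_t}{2\nu_t}\,\mathbf W_t. \tag{3}$$
In (3), the coordinate pairs $(U_{t,i},W_{t,i})$ are independent copies of a bounded pair $(U,W)$. We assume that $U$ is symmetric, $W$ is an odd function of $U$, $UW\ge0$ and $\mathbb E[UW]=1$. Spall's choice is $W=1/U$, and random direction methods take $W=U/\mathbb E U^2$.

**Assumption 2 (Noise).** The observation errors $w$ are i.i.d., centered and independent of the perturbations, and $|w|$ has a finite exponential moment. They may be zero.

Let $\mathcal F_t$ be the history before step $t$. For both estimates, $\mathbb E[c_t\mid\mathcal F_t]=G_{\nu_t}(x_t)$ for a deterministic field $G_\nu$. We write $G_i$ for the coordinates of $G_\nu(x)$. Also, $\nu_t\|c_t\|\le Y_t$, where the $Y_t\ge1$ are i.i.d., $Y_t$ is independent of $\mathcal F_t$, and $\mathbb Ee^{\lambda Y_t}<\infty$ for some $\lambda>0$.

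## 3 Main Results

### 3.1 Informal description of the main result

Take $d\ge3$ and consider the convex function
$$\sum_jx_j-2\min x$$
at a point of the diagonal. Raising one coordinate by $\nu$ increases the function by $\nu$. Lowering that coordinate by $\nu$ also increases it by $\nu$. So every central difference vanishes, although the slope along the diagonal is $(d-2)/\sqrt d$. The Lipschitz constant is $\sqrt d$, and the ratio of the two is $d/(d-2)$.

Now subtract a small multiple of $\sum_jx_j$. The function still increases along the diagonal, but its central differences report that it decreases. Moreover, the diagonal attracts nearby iterates. The algorithm therefore follows the diagonal uphill.

The harder half of the problem is to show that no better conditioned convex function can mislead the algorithm, at any point or in any direction.

### 3.2 The Kiefer–Wolfowitz Algorithm

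Our theorems distinguish two behaviors.

We say that an algorithm **concentrates** on $l$ if, for every box, initial point, noise law and choice of gains allowed in Section 2, there are constants $B,I,J>0$ such that
$$\mathbb P\big(\|x_t-x^\star\|\ge B\nu_t+z\big)\le I\exp\Big(-J\,\frac{\nu_t^2}{\alpha_t}\,z\Big),\qquad t\ge u,\ z\ge0.$$
Here $B$ must not depend on the gains or the noise. Concentration implies $\mathbb E\|x_t-x^\star\|=O(\nu_t+\alpha_t/\nu_t^2)$, which is $O(t^{-1/3})$ for $\gamma=1$ and $\beta=1/3$. It also implies almost sure convergence whenever $\beta>0$.

We say that an algorithm **climbs** $l$ if $x^\star=0$ and there is a box centered at $0$, with a corner $x^\dagger\neq0$, that has the following property. For every $m\in(0,1)$, the iterates started from $x_u=mx^\dagger$ satisfy
$$\lim_{u\to\infty}\mathbb P\big(\|x_t-x^\dagger\|_\infty\le2\nu_t\text{ for all large }t\big)=1.$$
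This must hold for every allowed noise law, whenever $0<\beta<\gamma/3$, and also when $\beta=0$ and $b$ is small enough (depending on $m$).

Thus a climbing algorithm can start arbitrarily close to the optimum and finish as far from it as the constraints allow. The range $\beta<\gamma/3$ includes the customary exponents $(\gamma,\beta)=(1,1/6)$, $(1,1/4)$ and $(0.602,0.101)$.

**Theorem 1.** *Let $K_2=5\sqrt2$, and let $K_d=d/(d-2)$ for $d\ge3$.*

*a) KW concentrates on every convex $l$ satisfying Assumption 1 with $L/\kappa<K_d$.*

*b) For every $K>K_d$, KW climbs some convex $l$ satisfying Assumption 1 with $L/\kappa<K$. When $d=2$, this function is a maximum of three linear functions, and the climb occurs almost surely from every initial point, for every $u$.*

**Remark 1 (The bias condition).** The KW theorem of Law, Walton and Yang requires $\|G_\nu-\nabla l\|\le\kappa/3$. Together with (1) and the continuity of $G_\nu$, this gives $G_\nu(x)^\top(x-x^\star)\ge\frac23\kappa\|x-x^\star\|$ near an interior optimum. Letting $x$ approach $x^\star$ from two opposite directions gives a contradiction. So Theorem 1a covers minima that their hypotheses exclude.

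The term $B\nu_t$ reflects a real bias. For example, the central difference of $\max\{x,-2x\}$ vanishes at $\nu/3$ rather than at $0$.

### 3.3 Objectives without Convexity

Assumption 1 does not require convexity. Dropping convexity replaces the critical value by its square root.

**Theorem 2.** *Let $d\ge3$.*

*a) KW concentrates on every $l$ satisfying Assumption 1 with $L/\kappa<\sqrt{d/(d-2)}$.*

*b) For every $K>\sqrt{d/(d-2)}$, KW climbs some $l$ satisfying Assumption 1 with $L/\kappa<K$.*

### 3.4 Simultaneous Perturbation

Both critical values for KW tend to one as $d$ grows. For simultaneous perturbation on convex objectives, the critical value stays bounded away from one.

Let $F$ be the distribution function of $U$. Let $U^*$ have density $\rho(z)=\mathbb E[W;\,U>z]$. Our assumptions make this a symmetric probability density, and Fubini's theorem gives
$$\mathbb E[f(U)W]=\mathbb Ef'(U^*)\quad\text{for Lipschitz }f.$$
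Let $H$ be the distribution function of $F(U^*)$, and let $\hat H$ be its least concave majorant on $[0,1]$. Let $\tau$ be the left derivative of $\hat H$, and define
$$\sigma^2=\int_0^1\tau(s)^2\,ds-1. \tag{4}$$

**Theorem 3.** *We have $0<\sigma<\infty$. Put $K_U=\sqrt{1+1/\sigma^2}$.*

*a) In every dimension, algorithm (3) concentrates on every convex $l$ satisfying Assumption 1 with $L/\kappa\le K_U$.*

*b) For every $K>K_U$ and all sufficiently large $d$, it climbs some convex $l$ satisfying Assumption 1 with $L/\kappa<K$.*

For Bernoulli perturbations, $K_U=\sqrt2$ (Section 5). Since $7/5<\sqrt2$, from dimension seven onward SPSA is reliable over a strictly wider range of condition numbers than KW. It achieves this with two evaluations per step rather than $2d$.

## 4 Proofs

Throughout, we take $x^\star=0$. We first reduce concentration and climbing to deterministic properties of $G_\nu$. We then verify these properties for each theorem.

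### 4.1 Two drift criteria

The following lemma adapts Hajek's argument to increments of order $\alpha_t/\nu_t$ with drift of order $\alpha_t$.

**Lemma 1.** *Let $T\ge u$, let $N\ge T$ be a stopping time, and let $(Z_t)_{t\ge T}$ be adapted and bounded above by a constant $M>0$. Suppose that, on $\{t<N\}$,*
$$Z_{t+1}\le(Z_t+\Delta_t)^+,\qquad|\Delta_t|\le C\alpha_tY_t/\nu_t,$$
*and that $\mathbb E[\Delta_t\mid\mathcal F_t]\le-\eta\alpha_t$ whenever also $Z_t>0$, where $C,\eta>0$. Then*
$$\mathbb P(Z_t\ge z,\ t\le N)\le Ie^{-Jz/h_t},\qquad t\ge T,\ z\in\mathbb R.$$
*The constant $J>0$ does not depend on $T$ or $u$. If $Z_T\le0$, we may take $I=6$.*

*Proof.* Choose an integer $n$ with $a\eta\log n\ge2M$. Fix $t$, and put $s=\max\{T,\lfloor t/n\rfloor\}$ and $\theta=J/h_t$. For $s\le k\le t$ we have $k\ge t/(2n)$, so $\theta h_k\le2nJ$ and $\theta\alpha_k/\nu_k\le2nJb$. Hence, for small enough $J$, on $\{k<N\}$,
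$$\tfrac12\theta^2\,\mathbb E\big[\Delta_k^2e^{\theta|\Delta_k|}\mid\mathcal F_k\big]\le\rho_k:=\tfrac12\eta\theta\alpha_k\le1.$$

Let $\varphi(z)=e^{\theta z^+}-1-\theta z^+$. Then $\varphi'(z)=\theta(e^{\theta z^+}-1)$ and $\varphi''(z)\le\theta^2e^{\theta z^+}$. On $\{k<N\}$, Taylor's formula gives
$$\mathbb E[\varphi(Z_{k+1})\mid\mathcal F_k]\le\varphi(Z_k)-2\rho_k(e^{\theta Z_k^+}-1)+\rho_ke^{\theta Z_k^+}\le(1-\rho_k)\varphi(Z_k)+\rho_k.$$
So $\Phi_k=\mathbb E[\varphi(Z_k);\,k\le N]$ satisfies $\Phi_t\le1+\Phi_se^{-\eta\theta A_{s,t}/2}$.

If $s>T$, then $A_{s,t}\ge a\log n$ and $\Phi_s\le e^{\theta M}$, so $\Phi_t\le2$. If $s=T$ and $Z_T\le0$, then $\Phi_t\le1$. Since $e^{\theta z}\le2\varphi(z)+2$, Markov's inequality proves the claim with $I=6$ in both cases. Only finitely many $t$ have $s=T$, so the remaining case is covered by enlarging $I$. ∎

Call $V:\mathbb R^d\to\mathbb R$ *admissible* if it is positively homogeneous, $V(x)\ge\|x\|$, $V$ is a nondecreasing function of each $|x_i|$, and $\nabla V$ exists and is Lipschitz on the unit sphere. The Euclidean norm is admissible.

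**Proposition 1 (Concentration).** *Suppose that $V$ is admissible and that, for some $\eta,B_0>0$,*
$$\nabla V(x)^\top G_\nu(x)\ge3\eta\quad\text{whenever }\|x\|\ge B_0\nu.$$
*Then the algorithm concentrates on $l$.*

*Proof.* Projection onto the box does not increase any $|x_i|$, so it does not increase $V$. By homogeneity, $V$ is Lipschitz and $\|\nabla V(y)-\nabla V(x)\|\le C\|y-x\|/\|x\|$ for $x,y\ne0$. Hence, when $\|x_t\|\ge B_0\nu_t$,
$$\mathbb E[V(x_t-\alpha_tc_t)-V(x_t)\mid\mathcal F_t]\le-3\eta\alpha_t+C\alpha_th_t\,\mathbb EY_t^2/\|x_t\|.$$

Set $B=B_0\max_{\|p\|=1}V(p)$ and $Z_t=V(x_t)-B\nu_t-B'h_t$. If $B'$ is large, the right side above is at most $-2\eta\alpha_t$ on $\{Z_t>0\}$. Both $\nu_t-\nu_{t+1}$ and $h_t-h_{t+1}$ are $o(\alpha_t)$. Lemma 1 therefore applies from some deterministic time, with $N=\infty$. It gives
$$\mathbb P(\|x_t\|\ge B\nu_t+z)\le\mathbb P(Z_t\ge z-B'h_t)\le Ie^{JB'}e^{-Jz/h_t}.$$
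As $\mathcal X$ is bounded, earlier times are covered by enlarging $I$. ∎

**Proposition 2 (Climbing).** *Let $l_0$ be positively homogeneous and $L$-Lipschitz, and let $0<\kappa<l_0(\mathbf 1)/\sqrt d$. Suppose that there are $R,\eta>0$ and $\delta\in(0,1]$ such that, whenever $\max x-\min x\le(R+\delta)\nu$, the field of $l_0$ satisfies*
$$G_i\le-\eta\quad\text{if }x_i\le\min x+\delta\nu, \tag{5}$$
$$G_i-G_j\ge\eta\quad\text{if }x_i-x_j\ge R\nu. \tag{6}$$
*Then $l=\max\{l_0,\kappa\|\cdot\|\}$ satisfies Assumption 1 with constants $L$ and $\kappa$, and the algorithm climbs $l$. If $l_0$ is convex, so is $l$.*

*Proof.* The Lipschitz bound and the convexity statement are immediate. Euler's identity gives $\nabla l(x)^\top x=l(x)\ge\kappa\|x\|$ almost everywhere.

Take $\mathcal X=[-1,1]^d$, $x^\dagger=\mathbf 1$ and $x_u=m\mathbf 1$. Define
$$m_t=\min\{1,\ m+\tfrac\eta2A_{u,t}\},\qquad Z^i_t=m_t-x_{t,i},\qquad Z_t^{ij}=x_{t,i}-x_{t,j}-R\nu_t\quad(i\ne j).$$
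These $d^2$ processes start at or below zero. Let $N$ be the first time that one of them exceeds $\delta\nu_t$.

For $t<N$, all evaluation points lie within $O(\nu_t)$ of the segment from $m\mathbf 1$ to $\mathbf 1$. We have $l=l_0$ on a neighborhood of that segment. So, provided $\nu_u$ is small, (5) and (6) apply at $x_t$.

Projection clips each coordinate to $[-1,1]$. Therefore $Z_{t+1}\le(Z_t+\Delta_t)^+$ for each process, with
$$\Delta^i_t=\alpha_t(c_{t,i}+\eta/2),\qquad\Delta_t^{ij}=-\alpha_t(c_{t,i}-c_{t,j})+R(\nu_t-\nu_{t+1}).$$
If $t<N$ and $Z^i_t>0$, then $x_{t,i}<m_t\le\min x_t+\delta\nu_t$, and (5) bounds the drift by $-\eta\alpha_t/2$. If $t<N$ and $Z_t^{ij}>0$, then (6) gives the same bound for large $u$. By Lemma 1,
$$\mathbb P(N<\infty)\le6d^2\sum_{t\ge u}\exp(-J\delta\nu_t^3/\alpha_t).$$
This tends to zero as $u\to\infty$, because $\gamma>3\beta$. On $\{N=\infty\}$, every coordinate is eventually at least $1-\delta\nu_t$. ∎

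### 4.2 Proof of Theorem 1

We begin with an observation used in all three theorems. Each algorithm evaluates $l$ within distance $\varrho\nu$ of $x$, for some constant $\varrho$. Suppose that $\|x\|\ge B_0\nu$. Let $p=x/\|x\|$, let $P$ be the orthogonal projection onto $p^\perp$, and put
$$\kappa'=\kappa-2L\varrho/B_0,\qquad r=\sqrt{L^2-\kappa'^2}.$$
We take $B_0$ large, so that $\kappa'$ is positive and as close to $\kappa$ as we wish.

Let $g$ be a gradient or subgradient satisfying (1) at a point within $\varrho\nu$ of $x$. Then $g^\top x\ge\kappa\|x\|-2L\varrho\nu$, so $g^\top p\ge\kappa'$ and $\|Pg\|\le r$. Consequently
$$g^\top v\ge\kappa'\,p^\top v-r\|Pv\|\qquad\text{whenever }p^\top v\ge0. \tag{7}$$
Both algorithms are invariant under permutations and sign changes of the coordinates. So we may assume that $p_1\ge\dots\ge p_d\ge0$.

A *coupling* of a vector $q\ge0$ is a nonnegative matrix $\pi$ whose row sums and column sums both equal $q$. Given a coupling, define
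$$v_i=\sum_j\pi_{ij}(e_i+e_j),\qquad\text{so that}\qquad\sum_iv_i=2q.$$
The KW field satisfies
$$2\nu\,q^\top G_\nu(x)=\sum_{i,j}\pi_{ij}\big[l(x+\nu e_j)-l(x-\nu e_i)\big]. \tag{8}$$
If $l$ is convex, apply the subgradient inequality at $x-\nu e_i$ to all the terms in row $i$. Then (7) gives
$$q^\top G_\nu(x)\ge\kappa'\,p^\top q-\frac r2\sum_i\|Pv_i\|. \tag{9}$$

The next lemma supplies the coupling. It is proved in the Appendix.

**Lemma 2.** *For $d\ge3$, every unit vector $p\ge0$ has a coupling such that*
$$\sum_i\|Pv_i\|\le\frac{d-2}{\sqrt{d-1}}\qquad\text{and}\qquad\sum_{i,j}\pi_{ij}\|P(e_i+e_j)\|\le\sqrt{2d-4}.$$

*Proof of Theorem 1a for $d\ge3$.* By (9) with $q=p$, and Lemma 2,
$$p^\top G_\nu(x)\ge\kappa'-r\,\frac{d-2}{2\sqrt{d-1}}.$$
This constant is positive exactly when
$$\frac{L^2}{\kappa'^2}<1+\frac{4(d-1)}{(d-2)^2}=K_d^2.$$
That holds for large $B_0$. Now apply Proposition 1 with $V=\|\cdot\|$. ∎

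*Proof of Theorem 1a for $d=2$.* Here we use a different Lyapunov function. Write $p=(c,s)=(\cos\theta,\sin\theta)$ with $0\le\theta\le\pi/4$. Take
$$q=\Big(\frac{c+s}2,\ s\Big),\qquad\pi=\begin{pmatrix}(c-s)/2&s\\ s&0\end{pmatrix}.$$
Then $v_1=p$ and $v_2=s\mathbf 1$, so $\sum_i\|Pv_i\|=s(c-s)$. Also, $2p^\top q=1+s(c+s)$. Since
$$1+s(c+s)-7s(c-s)=(c-3s)^2\ge0,$$
inequality (9) yields
$$q^\top G_\nu(x)\ge(\kappa'-r/7)\,p^\top q.$$
The factor $\kappa'-r/7$ is positive when $L^2<50\kappa'^2$, which holds for large $B_0$.

It remains to find an admissible $V$ whose gradient is parallel to $q$. On the sector $0\le\theta\le\pi/4$, set
$$V(x)=\|x\|e^{f(\theta)},\qquad f(0)=0,\qquad f'(\theta)=\frac{s(c-s)}{1+s(c+s)}.$$
Extend $V$ by permutations and sign changes. As $f'$ vanishes at $0$ and at $\pi/4$, the extension has a Lipschitz gradient on the circle. On the sector,
$$\nabla V=e^f\big(p+f'\cdot(-s,c)\big)=e^f\,\frac q{p^\top q}.$$
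This vector is nonnegative and $f\ge0$, so $V$ is admissible. Also, $\nabla V^\top G_\nu\ge\kappa'-r/7>0$. Proposition 1 completes the proof. ∎

*Proof of Theorem 1b for $d\ge3$.* For small $\varepsilon>0$, take the convex function
$$l_0(x)=(1-\varepsilon)\sum_jx_j-2\min x.$$
If $\max x-\min x\le\nu$, then $\min(x+\nu e_i)=\underline x_i$ and $\min(x-\nu e_i)=x_i-\nu$. Hence
$$G_i=(x_i-\underline x_i)/\nu-\varepsilon.$$
Take $R=1/2$ and $\delta=\eta=\varepsilon/2$. Then (5) holds. So does (6), because $x_i\ge x_j$ implies $\underline x_i\le\underline x_j$.

As $\varepsilon\to0$, the Lipschitz constant of $l_0$ tends to $\sqrt d$, and $l_0(\mathbf 1)/\sqrt d$ tends to $(d-2)/\sqrt d$. The result follows from Proposition 2. ∎

*Proof of Theorem 1b for $d=2$.* Let
$$l_1(x)=\max\{x_2,\ x_1-2x_2,\ -x_1\},\qquad l(x)=l_1(x)-\varepsilon(x_1+x_2).$$
The function $l_1$ is the support function of the triangle with vertices $(0,1)$, $(1,-2)$ and $(-1,0)$. This triangle contains the origin. Its nearest side is at distance $1/\sqrt{10}$, and its farthest vertex is at distance $\sqrt5$. So the condition number of $l$ tends to $5\sqrt2$ as $\varepsilon\to0$.

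Put $y=(x_1+\nu,\ 3x_2)$. If $y_1\le y_2$, then
$$l_1(x+\nu e_1)=\max\{x_2,\ -x_1-\nu\}\le l_1(x-\nu e_1).$$
If $y_2\le y_1$, then $x_2+\nu\le x_1-2x_2+2\nu$, and so
$$l_1(x+\nu e_2)\le\max\{x_1-2x_2+2\nu,\ -x_1\}\le l_1(x-\nu e_2).$$
Each $G_i$ is $(\sqrt5/\nu)$-Lipschitz in $x$. With $\delta=\varepsilon/5$, it follows that the field of $l$ satisfies
$$G_i\le-\varepsilon/2\qquad\text{whenever }y_i\le\min y+\delta\nu.$$

Take $\mathcal X=[-3,3]\times[-1,1]$ and $x^\dagger=(3,1)$. Fix a large time $T$, and for $t\geq T$ define
$$y_t=(x_{t,1}+\nu_t,\ 3x_{t,2}),\qquad m_t=\min\{3,\ \min y_T+\tfrac\varepsilon8A_{T,t}\},\qquad Z^i_t=m_t-y_{t,i}.$$
Let $N$ be the first time that some $Z_t^i$ exceeds $\delta\nu_t$. As in Proposition 2, Lemma 1 applies with $\eta=\varepsilon/4$ and
$$\Delta^1_t=\alpha_t(c_{t,1}+\varepsilon/8)+\nu_t-\nu_{t+1},\qquad\Delta^2_t=\alpha_t(3c_{t,2}+\varepsilon/8).$$
Since $Z^i_T\le0$ whatever the value of $x_T$, we obtain $\mathbb P(N<\infty)\to0$ as $T\to\infty$. On $\{N=\infty\}$, we have $\|x_t-x^\dagger\|_\infty\le2\nu_t$ for all large $t$. This last event does not depend on $T$, so it has probability one. ∎

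### 4.3 Proof of Theorem 2

*Proof of part a.* Inequality (7) holds for almost every gradient in the ball of radius $\nu$ about $x$. Integrating along almost every segment parallel to $e_i+e_j$, and using continuity, gives
$$l(x+\nu e_j)-l(x-\nu e_i)\ge\nu\big[\kappa'(p_i+p_j)-r\|P(e_i+e_j)\|\big].$$
By (8) and the second bound in Lemma 2,
$$p^\top G_\nu(x)\ge\kappa'-r\sqrt{(d-2)/2}.$$
This is positive when $L^2/\kappa'^2<d/(d-2)$. Apply Proposition 1 with $V=\|\cdot\|$. ∎

*Proof of part b.* In this proof, $p=\mathbf 1/\sqrt d$ and $P$ projects onto $\mathbf 1^\perp$. We start from the trimmed sum
$$S(x)=\sum_jx_j-\max x-\min x=\kappa_0\,p^\top x+S(Px),\qquad\kappa_0=\frac{d-2}{\sqrt d}.$$
Its gradients are $\mathbf 1-e_i-e_j$ with $i\ne j$. So its restriction to $\mathbf 1^\perp$ is $r_0$-Lipschitz, where $r_0^2=2-4/d$ and $\kappa_0^2+r_0^2=d-2$. Its central differences vanish on the diagonal. We modify it so that the diagonal becomes attracting.

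Since $d\ge3$, the $2d$ rays through the points $\pm Pe_i$ are distinct. Surround them by cones in $\mathbf 1^\perp$ of small half-angle $\vartheta$. On the two cones around $\pm Pe_i$, set
$$\phi(y)=-\frac{d-2}{d-1}\,y_i.$$
Within each cone, $\phi$ has Lipschitz constant at most $(d-2)/\sqrt{d(d-1)}\le r_0$. It agrees with $S$ on the axis, so $|\phi(y)-S(y)|=O(\vartheta)\|y\|$. Points in different cones satisfy $\|y-y'\|\ge c_d(\|y\|+\|y'\|)$ for a constant $c_d>0$. Hence $\phi$ is $r_1$-Lipschitz on the union of the cones, with $r_1=r_0+O(\vartheta)$.

Extend $\phi$ to $\mathbf 1^\perp$ by McShane's formula $\inf_{y'}\{\phi(y')+r_1\|y-y'\|\}$, where $y'$ ranges over the cones. The extension is positively homogeneous and $r_1$-Lipschitz. Define
$$l_0(x)=\kappa_0\,p^\top x+\phi(Px)+\varepsilon\Big(\max x-\min x-\sum_jx_j\Big).$$
When $Px$ lies in a cone around $\pm Pe_i$, the first two terms add up to $\frac{d-2}{d-1}\sum_{j\ne i}x_j$, which does not involve $x_i$.

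Choose $R=\delta\le1/4$ so small that $\max x-\min x\le2R\nu$ places each $P(x\pm\nu e_i)$ in its cone. For such $x$,
$$G_i=\varepsilon\Big(\frac{2x_i-\overline x_i-\underline x_i}{2\nu}-1\Big).$$
Thus $G_i\le-\varepsilon/2$. Also, $G_i-G_j\ge\varepsilon(x_i-x_j)/\nu$ whenever $x_i\ge x_j$. So (5) and (6) hold with $\eta=\varepsilon R$.

As $\varepsilon,\vartheta\to0$, the Lipschitz constant of $l_0$ is at most $\sqrt{d-2}+o(1)$, and $l_0(\mathbf 1)/\sqrt d\to\kappa_0$. Since $\sqrt{d-2}/\kappa_0=\sqrt{d/(d-2)}$, Proposition 2 finishes the proof. ∎

### 4.4 Proof of Theorem 3

We first collect the properties of $\tau$.

**Lemma 3.** *The function $\tau$ is bounded, nonnegative and nonincreasing, with $\int_0^1\tau\,ds=1$. Moreover, $\sigma>0$ and $\int\tau\,dH=1+\sigma^2$. If $U=F^{-1}(\xi)$ with $\xi$ uniform on $(0,1)$, then*
$$\mathbb Ef(U^*)\ge\mathbb E[\tau(\xi)f(U)]\quad\text{for every bounded nondecreasing }f. \tag{10}$$

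*Proof.* We have $\rho(z)=-\mathbb E[W;\,U\le z]\le\|W\|_\infty F(z)$. Hence $H(s)\le Cs$ with $C=2\|U\|_\infty\|W\|_\infty$. It follows that $s\le\hat H(s)\le\min\{Cs,1\}$, which gives the first sentence. Next,
$$\mathbb E[\tau(\xi);\,U\le z]=\hat H(F(z))\ge H(F(z))\ge\mathbb P(U^*\le z).$$
This stochastic ordering is (10).

If $\sigma=0$, then $\tau=1$, so $U^*$ stochastically dominates $U$. Both have mean zero, so they have the same law. But let $z_0$ be the left endpoint of the support of $U$. For $z$ just above $z_0$,
$$\mathbb P(U^*\le z)\le\|W\|_\infty(z-z_0)F(z)<F(z),$$
which is a contradiction.

Finally, write $\tau(s)=\tau(1)+\mu([s,1))$, where $\mu=-\hat H''$ on $(0,1)$. As $H$ is upper semicontinuous, $\hat H$ is affine near any point where $\hat H>H$. So $H=\hat H$ holds $\mu$-almost everywhere. By Fubini's theorem,
$$\int\tau\,dH=\tau(1)+\int H\,d\mu=\tau(1)+\int\hat H\,d\mu=\int_0^1\tau^2\,ds.\qquad∎$$

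By symmetry, $G_i=\mathbb E[l(x+\nu\mathbf U)W_i]/\nu$. Conditioning on the other coordinates gives
$$G_i=\mathbb E\,\partial_i^+l(x+\nu\mathbf U^{(i)}). \tag{11}$$
Here $\partial_i^+$ is the right partial derivative, and $\mathbf U^{(i)}$ is $\mathbf U$ with its $i$th coordinate replaced by an independent $U^*$.

*Proof of Theorem 3a.* Use the notation of (7), with $p\ge0$. Realize $U_i=F^{-1}(\xi_i)$ with independent uniform $\xi_i$. Let $g$ be the subgradient of least norm at $x+\nu\mathbf U$. The function $\partial_i^+l$ is nondecreasing in the $i$th coordinate and dominates the $i$th coordinate of any subgradient. So (10) and (11) give
$$G_i\ge\mathbb E[\tau(\xi_i)g_i].$$

Let $v$ have coordinates $p_i\tau(\xi_i)$. Then $p^\top v\ge0$ and $\mathbb Ev=p$. By independence,
$$\mathbb E\|Pv\|^2=\sigma^2\sum_ip_i^2(1-p_i^2)\le\sigma^2(1-1/d).$$
Inequality (7) now yields
$$p^\top G_\nu(x)\ge\mathbb E[g^\top v]\ge\kappa'-r\sigma\sqrt{1-1/d}.$$
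If $L/\kappa\le K_U$, then $\sigma\sqrt{L^2-\kappa^2}\le\kappa$, so the right side is positive for large $B_0$. Apply Proposition 1 with $V=\|\cdot\|$. ∎

*Proof of Theorem 3b.* The function $\omega_0=1+\sigma^2-\tau$ is bounded, nondecreasing and left-continuous. By Lemma 3,
$$\int\omega_0\,dH=0,\qquad\int_0^1\omega_0\,ds=\sigma^2,\qquad\int_0^1\omega_0^2\,ds=\sigma^4+\sigma^2.$$
Extend $\omega_0$ to $s\le0$ by the value $\omega_0(0+)$, average it over $[s-1/n,s]$, and add $s/n$. The resulting functions are continuous and strictly increasing, and they converge boundedly and pointwise to $\omega_0$. Taking $n$ large and subtracting a small constant, we obtain a continuous, strictly increasing $\omega$ with
$$\mathbb E\,\omega(F(U^*))<0,\qquad\Big(\int_0^1\omega^2\,ds\Big)^{1/2}<K\int_0^1\omega\,ds. \tag{12}$$
Since $F$ is right-continuous, there is a $\delta\in(0,1]$ with $\mathbb E\,\omega(F(U^*+\delta))<0$.

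Let $x_{(1)}\le\dots\le x_{(d)}$ be the ordered coordinates, and define
$$l_0(x)=\sum_{k=1}^d\omega(k/d)\,x_{(k)}.$$
By the rearrangement inequality, $l_0$ is a maximum of linear functions. So it is convex, with Lipschitz constant $L=(\sum_k\omega(k/d)^2)^{1/2}$. By (12), $L<K\,l_0(\mathbf 1)/\sqrt d$ for large $d$.

As $U^*$ has a density, (11) becomes
$$G_i=\mathbb E\,\omega(k_i/d),\qquad k_i=1+\#\{j\ne i:\ x_j+\nu U_j\le x_i+\nu U^*\}.$$
If $x_i\le\min x+\delta\nu$, then $k_i\le1+\#\{j\ne i:U_j\le U^*+\delta\}$. This gives an upper bound on $G_i$ that does not depend on $x$ or $\nu$. By the law of large numbers, the bound tends to $\mathbb E\,\omega(F(U^*+\delta))<0$. So (5) holds for large $d$.

Take $R=3\|U\|_\infty$. If $x_i-x_j\ge R\nu$, then using the same $\mathbf U$ and $U^*$ in both ranks gives $k_i\ge k_j+1$. Since $\omega$ is strictly increasing, (6) holds for some $\eta>0$. Proposition 2 completes the proof. ∎

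## 5 Applications and Examples

**Nearly Round Cones.** The objectives in Theorem 1b are positively homogeneous, so they satisfy $\kappa\|x\|\le l(x)\le L\|x\|$. In dimension 100, KW therefore climbs a convex function lying between $\|x\|$ and $1.03\|x\|$. By Theorem 1a, it concentrates on $\|x\|$ itself.

**Bernoulli Perturbations.** Let $U=W=\pm1$. Then $U^*$ is uniform on $[-1,1]$ and $F(U^*)=1/2$. So $\tau$ equals $2$ on $(0,1/2]$ and $0$ afterwards, which gives $\sigma^2=1$ and $K_U=\sqrt2$. The weight $\omega_0$ corresponds to the sum of the largest half of the coordinates. Thus the extremal shape for SPSA is a conditional value-at-risk.

**Three-Point Perturbations.** Let $U$ be uniform on $\{-1,0,1\}$ and let $W=3U/2$. Then $F(U^*)$ is uniform on $\{1/3,2/3\}$. So $\tau$ equals $3/2$ on $(0,2/3]$ and $0$ afterwards, which gives $\sigma^2=1/2$ and $K_U=\sqrt3$.

**Uniform Perturbations.** Let $U$ be uniform on $[-1,1]$ and let $W=3U$. Then $H(s)=3s^2-2s^3$. Its least concave majorant has slope $9/8$ up to $s=3/4$ and equals $H$ afterwards. Hence $\int_0^1\tau^2\,ds=687/640$, and $K_U=\sqrt{687/47}\approx3.82$.

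## 6 Conclusions

Finite differences retain exponential concentration at an interior sharp minimum up to an explicit condition number. Beyond it, they can carry the iterates uphill. For Kiefer–Wolfowitz, the safe range shrinks to the round cone as the dimension grows. For simultaneous perturbation on convex objectives it does not, and its dimension-free limit is determined by a one-dimensional concave majorant.

These thresholds are worst-case statements, and the failure results concern gains with $\beta<\gamma/3$. We have not determined the behavior of KW exactly at its critical values, its nonconvex threshold for $d=2$, or the thresholds for simultaneous perturbation in each fixed dimension.

## Appendix to Section 4: Proof of Lemma 2

Symbols introduced here are local to the Appendix. Suppose that vectors $z_k$ sum to $2p$. The triangle inequality for the planar vectors $(p^\top z_k,\|Pz_k\|)$ gives
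$$4+\Big(\sum_k\|Pz_k\|\Big)^2\le\Big(\sum_k\|z_k\|\Big)^2.$$
So the two bounds of Lemma 2 follow, respectively, from
$$\Big(\sum_i\|v_i\|\Big)^2\le\frac{d^2}{d-1}, \tag{13}$$
$$\Big(\sum_{i,j}\pi_{ij}\|e_i+e_j\|\Big)^2\le2d. \tag{14}$$
We prove (14) for $d\ge3$ and (13) for $d\ge4$. For $d=3$, we prove the first bound of the lemma directly. Let $p_1$ be the largest coordinate, and let $m=\sum_{j\ge2}p_j$.

### A.1 One dominant coordinate

Suppose that $z=p_1-m\ge0$. Take $\pi_{11}=z$ and $\pi_{1j}=\pi_{j1}=p_j$ for $j\ge2$, with all other entries zero. Then
$$v_1=p+ze_1,\qquad v_j=p_j(e_1+e_j)\quad(j\ge2).$$
Put $\chi=p_1+(\sqrt2-1)m$. Since $(\sqrt2-1)^2<1/5$, the Cauchy–Schwarz inequality gives $\chi^2\le1+(d-1)/5$.

The left side of (14) equals $4\chi^2$, which is at most $2d$ for $d\ge3$. For $d\ge4$, the left side of (13) is at most
$$(1+\chi)^2\le2+2\chi^2\le4+\frac{2(d-1)}5\le\frac{d^2}{d-1}.$$

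For $d=3$, taking cross products with $p$ gives $\|Pv_1\|\le zm$ and
$$\|Pv_2\|=p_2\sqrt{2p_3^2+(p_3+z)^2}\le p_2(\sqrt3\,p_3+z).$$
The same bound holds for $v_3$ with the indices exchanged. Hence
$$\sqrt2\sum_i\|Pv_i\|\le2\sqrt2\,zm+\sqrt{3/2}\,m^2\le(m+z)^2+\frac{m^2}2\le\|p\|^2=1,$$
as required. The middle inequality holds because $(\sqrt2-1)^2<\frac32-\sqrt{3/2}$.

### A.2 No dominant coordinate

Now let $q=p/\sum_ip_i$, so that every $q_i<1/2$. We construct a coupling of $q$, and rescaling it gives a coupling of $p$. Put
$$a_i=\frac1{1-2q_i},\qquad s_i=q_ia_i=\frac{a_i-1}2,\qquad D=1+\sum_is_i.$$
The Brewer–Durbin design is $\pi_{ij}=q_iQ_{ij}$, where
$$Q_{ii}=0,\qquad Q_{ij}=\frac{q_j(a_i+a_j)}D\quad(j\ne i).$$
The matrix $\pi$ is symmetric, and $\sum_{j\ne i}q_j(a_i+a_j)=a_i(1-2q_i)+D-1=D$. So $\pi$ is a coupling of $q$. Its diagonal vanishes, so after rescaling the left side of (14) equals $2(\sum_ip_i)^2\le2d$.

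*The case $d=3$.* Write $(a,b,c)=(\pi_{23},\pi_{13},\pi_{12})$, so that $q=(b+c,\ a+c,\ a+b)$. Then $v_1=q-a(0,1,1)$, and a cross product gives
$$\|q\|^2\|Pv_1\|^2=a^2(3b^2+3c^2+2bc).$$
The other two terms follow by symmetry. Expanding,
$$\|q\|^4-6\|q\|^2\sum_i\|Pv_i\|^2=4\sum_{\rm cyc}a^2(a-b)(a-c)+12\sum_{\rm cyc}ab(a-b)^2.$$
The first sum on the right is nonnegative by Schur's inequality. Therefore
$$\Big(\sum_i\|Pv_i\|\Big)^2\le3\sum_i\|Pv_i\|^2\le\frac{\|q\|^2}2,$$
which is the required bound after rescaling.

*The case $d\ge4$.* Let $\Phi=\sum_{i,j}q_iQ_{ij}^2$. Since $\|v_i\|=q_i(1+\sum_jQ_{ij}^2)^{1/2}$, Jensen's inequality gives $(\sum_i\|v_i\|)^2\le1+\Phi$. To prove (13), it therefore suffices to show that
$$1+\Phi\le\frac{d^2}{d-1}\|q\|^2. \tag{15}$$

We use the identities
$$\sum_{i\ne j}q_i(a_i+a_j)^2=\sum_iq_ia_i^2+2Da_j-a_j^2,\qquad\sum_jq_j^2a_j=\frac{D-2}2.$$
They give
$$D^2\Phi=D(D-2)-\Big(\sum_jq_j^2a_j^2-\|q\|^2\sum_iq_ia_i^2\Big).$$
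The bracket equals $\sum_{i<j}q_iq_j(q_i-q_j)(a_i^2-a_j^2)$. Since $a_i-a_j=2a_ia_j(q_i-q_j)$, we obtain
$$1+\Phi=2-\frac2D-\frac2{D^2}\sum_{i<j}s_is_j(a_i+a_j)(q_i-q_j)^2. \tag{16}$$

Next, $\sum_ia_i=d-2+2D$ and $\sum_i1/a_i=d-2$. Substituting these into
$$\sum_ia_i\sum_i\frac1{a_i}-d^2=\sum_{i<j}\frac{(a_i-a_j)^2}{a_ia_j}$$
gives
$$2-\frac2D=\frac d{d-1}+\frac2{(d-1)D}\sum_{i<j}a_ia_j(q_i-q_j)^2. \tag{17}$$
Also, $d\|q\|^2-1=\sum_{i<j}(q_i-q_j)^2$. Combining this with (16) and (17),
$$\frac{d^2}{d-1}\|q\|^2-1-\Phi=\frac1{(d-1)D^2}\sum_{i<j}E_{ij}(q_i-q_j)^2,$$
where
$$E_{ij}=dD^2-2a_ia_jD+2(d-1)s_is_j(a_i+a_j).$$

It remains to show that $E_{ij}\ge0$. Put $X=1+s_i+s_j\le D$ and $Y=s_is_j$. Then $a_i+a_j=2X$ and $a_ia_j=2X-1+4Y$. As $d\ge4$,
$$E_{ij}\ge4(D-X)(D-2Y)+2D+4XY.$$
This is nonnegative if $D\ge2Y$.

Otherwise $1+2\sqrt Y\le X<2Y$, which forces $Y>1$ and $X\ge3$. The mass of the remaining coordinates is then
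$$m'=1-q_i-q_j=\frac X{2X-1+4Y}\le\frac13.$$
Hence $D-X=\sum_{k\ne i,j}s_k\le m'/(1-2m')\le1$, and so $E_{ij}\ge-8Y+4XY\ge0$. This proves (15) and completes the proof of Lemma 2. ∎
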